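# A Short Proof of the Diaconis–Freedman Theorem on Histograms for Sums

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A histogram built from repeated observations of a sum fluctuates around the probability histogram of that sum. Diaconis and Freedman (1980, 1982a) found where the largest excess occurs and how large it is. This paper gives a short, elementary proof of their theorem.

The summands $X_1,X_2,\ldots$ are independent, with a common distribution on the integers of span one:

$$\text{g.c.d.}\{r-s:\ P(X_1=r)>0,\ P(X_1=s)>0\}=1. \tag{1.1}$$

Until section 5, assume also

$$E|X_1|^3<\infty. \tag{1.2}$$

Write $\mu$ and $\sigma^2$ for the mean and variance of $X_1$. Put $S_n=X_1+\cdots+X_n$ and $p_j=P(S_n=j)$. In a sample of $k$ independent observations of $S_n$, let $N_j$ count the occurrences of $j$. The largest excess is

$$M_{nk}=\max_j\,(N_j-kp_j).$$

Throughout, $k$ depends on $n$, and limits are taken as

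$$n\to\infty,\qquad \frac{k}{\sqrt n\,(\log n)^3}\to\infty. \tag{1.3}$$

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and set

$$z_n(x)=\Big(\frac{k}{\sigma\sqrt{2\pi n}}\Big)^{1/2}(\log n-2\log\log n+x)^{1/2},\qquad H(x)=\sigma\sqrt2\,e^{-x/2}. \tag{1.4}$$

**(1.5) Theorem** (Diaconis and Freedman). *Under (1.1–1.3), the chance that exactly one index $L_{nk}$ attains $M_{nk}$ tends to one. For all real $x$ and $y$,*

$$P\Big\{L_{nk}-n\mu<y\sigma\sqrt{2n/\log n}\ \text{ and }\ M_{nk}<z_n(x)\Big\}\to\Phi(y)\,e^{-H(x)}.$$

This is theorem (1.8) of the 1980 report. The proof there divides the cells into four zones. In the central zone, it bounds the joint law of the maxima over two intervals from above by Mallows' inequality, and from below by successive conditioning. It then applies two-sided estimates for binomial tails, and excludes ties by a separate argument. Freedman (1982) gave a general theorem on scaled multinomial variables, designed to cover this problem and related ones. I know of no other proofs. For maxima of independent Poisson variables with a large common mean, see Anderson, Coles and Hüsler (1997).

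The proof below estimates the chance that a specified cell has a specified count and strictly beats every other cell. Only a lower bound is needed. The lower bounds have total mass one in the limit, so they must be sharp, and they leave no probability for ties or for a maximum elsewhere. Uniqueness, tightness and the joint limit law thus come from a single estimate. The analytic inputs are Stirling's formula and the local central limit theorem, both of which the original proof also uses.

Section 2 describes the plan, section 3 gives three short lemmas on Poisson variables, and section 4 proves (1.5). Section 5 is a supplement. It shows that (1.2) can be weakened to $E\{X_1^2\log(1+|X_1|)\}<\infty$, which settles a case left open in the 1980 report.

Condition (1.1) needs a comment. The report prints it with the possible values of $X_1$ in place of their differences. Span one is what its proof uses, and is the form stated in the companion paper, Diaconis and Freedman (1982b). The printed condition would not suffice: if $X_1=\pm1$, applying (1.5) to $(X_1+1)/2$ shows that $z_n(x)$ is too small by a factor $\sqrt2$.

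## 2. A Heuristic Outline.

This section is motivation only. The chance that cell $j$ has count $i$ and is the strict winner equals

$$P\{N_j=i\}\cdot P\{N_h-kp_h<i-kp_j\ \text{ for all }h\ne j\mid N_j=i\}. \tag{2.1}$$

Suppose $j$ is near $n\mu+y\sigma\sqrt{2n/\log n}$ and $i-kp_j$ is near $z_n(x)$. The normal approximation suggests that the first factor is about $\frac12H(x)\varphi(y)\,dx\,dy$, where $dx$ and $dy$ are the changes in $x$ and $y$ that correspond to unit steps in height and location.

Integrating, the expected number of cells with excess above $z_n(x)$ should be about $H(x)$. If the cells are nearly independent, the second factor should be about $e^{-H(x)}$. This suggests the limiting density

$$f(x,y)=\tfrac12H(x)e^{-H(x)}\varphi(y).$$

Lemma (4.5) will evaluate the first factor in (2.1), and lemma (4.6) will bound the second from below.

## 3. Poisson Approximations.

Write

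$$q(m,r)=\frac{e^{-m}m^r}{r!},\qquad \psi_s(u)=\frac1{\sqrt{2\pi s}}\exp\Big(-\frac{u^2}{2s}\Big).$$

Note that $\psi_s(u)$ increases with $s$ for $0<s\le u^2$. The first lemma is a form of Stirling's formula.

**(3.1) Lemma.** *Let $m>0$, and let $r$ be a positive integer. For some $\xi$ between $m$ and $r$, and some $\theta$ with $0<\theta<1/(12r)$,*

$$q(m,r)=\frac1{\sqrt{2\pi r}}\exp\Big\{-\frac{(r-m)^2}{2\xi}-\theta\Big\}.$$

*Proof.* Since $r!=\sqrt{2\pi r}\,(r/e)^re^{\theta}$, we have $q(m,r)=(2\pi r)^{-1/2}e^{-F(r)-\theta}$, where $F(t)=t\log(t/m)-t+m$. Now $F(m)=F'(m)=0$ and $F''(t)=1/t$. Apply Taylor's theorem. □

The second lemma is the only tail estimate of exponential type that will be needed. The telescoping sum in its proof is the Poisson case of de Moivre's identity; see Diaconis and Zabell (1991). For related tail bounds, see Glynn (1987) and Klar (2000).

**(3.2) Lemma.** *If $Y$ is Poisson with mean $m\ge0$, and $z>0$, then*

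$$P\{Y\ge m+z+1\}\le\frac mz\,\psi_{m+z}(z).$$

*Proof.* We may assume $m>0$. Let $r=\lceil m+z\rceil$, so the event in question is $\{Y>r\}$. Then

$$zP\{Y>r\}\le\sum_{t>r}(t-m)\,q(m,t)=m\sum_{t>r}\big[q(m,t-1)-q(m,t)\big]=m\,q(m,r).$$

Put $u=r-m\ge z$. In (3.1) we have $\xi\le r$, so $q(m,r)\le\psi_{m+u}(u)$. This is at most $\psi_{m+z}(z)$, because $m+u$ and $u^2/(m+u)$ both increase with $u$. □

The third lemma removes the dependence between cells by comparison with a slightly larger Poisson sample. This use of monotonicity is standard; compare section 5.4 of Mitzenmacher and Upfal (2005). Diaconis and Freedman also enlarge the number of trials, one cell at a time, to get their lower bound.

**(3.3) Lemma.** *Let $k'>k$, and let the $Y_h$ be independent Poisson variables with means $k'p_h$. Suppose $0<p_j<1$, and let $i$ be an integer with $kp_j\le i\le k$. For any real numbers $c_h$,*

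$$P\{N_h<c_h\text{ for all }h\ne j\mid N_j=i\}\ \ge\ \prod_hP\{Y_h<c_h\}-\frac{k'}{(k'-k)^2(1-p_j)}.$$

*Proof.* Make $t$ independent draws from the distribution $p_h/(1-p_j)$, $h\ne j$. Let $g(t)$ be the chance that every $h\ne j$ appears fewer than $c_h$ times. Then $g$ is nonincreasing, and the left side above is $g(k-i)$.

The total $T=\sum_{h\ne j}Y_h$ is Poisson with mean $k'(1-p_j)$. Given $T=t$, the $Y_h$ with $h\ne j$ are distributed as the counts in $t$ such draws. Hence

$$\prod_hP\{Y_h<c_h\}\le\prod_{h\ne j}P\{Y_h<c_h\}=E\,g(T)\le g(k-i)+P\{T<k-i\}.$$

Since $ET-(k-i)\ge(k'-k)(1-p_j)$, Chebychev's inequality finishes the proof. □

Finally, we quote the local central limit theorem with remainder; see Petrov (1975, p. 197). Under (1.1) and (1.2),

$$\sup_j\big|p_j-\psi_{n\sigma^2}(j-n\mu)\big|=O(1/n). \tag{3.4}$$

## 4. Proof of theorem (1.5).

Abbreviate

$$\ell=\log n,\qquad \lambda=\frac{k}{\sigma\sqrt{2\pi n}},\qquad a=\frac12\sqrt{\lambda/\ell},\qquad b=\sigma\sqrt{2n/\ell},\qquad y_j=\frac{j-n\mu}{b}.$$

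Here $a$ is the scale for the height of the maximum and $b$ is the scale for its location. Condition (1.3) says that $\lambda/\ell^3\to\infty$. Both $a$ and $b$ tend to infinity. The symbol $\sim$ means that the ratio tends to one.

The distribution of $S_n$ enters only through the following consequence of (3.4):

$$kp_j=\lambda\big[\exp(-y_j^2/\ell)+o(1/\ell)\big]\quad\text{uniformly in }j. \tag{4.1}$$

In particular, $p^*=\max_jp_j=O(n^{-1/2})$.

For fixed real $x$, say that a number $z$ depending on $n$ is *at level $x$* if

$$z=z_n(0)+ax+o(a).$$

We have $z_n(0)\sim\sqrt{\lambda\ell}$, so $2az_n(0)\sim\lambda$. Also $a^2=o(\lambda)$. Thus any $z$ at level $x$ satisfies

$$z^2/\lambda=\ell-2\log\ell+x+o(1),\qquad \lambda/z\sim2a,\qquad z/\lambda=o(1/\ell), \tag{4.2}$$

the last by (1.3). Since $2ab=\sigma\sqrt{2n\lambda}/\ell$, the first of these relations gives

$$2\sqrt{2\pi}\,ab\,\psi_\lambda(z)\to H(x). \tag{4.3}$$

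The number $z_n(x)$ is itself at level $x$, because $z_n(x)-z_n(0)=\lambda x/[z_n(x)+z_n(0)]$.

In the next two lemmas, $x$ and $y$ are fixed, and $i$ and $j$ are integers depending on $n$ such that

$$y_j\to y\qquad\text{and}\qquad u=i-kp_j\ \text{ is at level }x. \tag{4.4}$$

**(4.5) Lemma.** *Under (4.4), $\ ab\,P\{N_j=i\}\to\frac12H(x)\varphi(y)$.*

*Proof.* By (4.1) and (4.2), both $kp_j$ and $i$ have the form $\lambda[1-y^2/\ell+o(1/\ell)]$. In particular, $i\to\infty$ and $i/k\to0$. Write the binomial probability as

$$P\{N_j=i\}=q(kp_j,i)\cdot\frac{q(k-kp_j,\,k-i)}{q(k,k)}.$$

The fraction tends to one by (3.1), since $k-kp_j\sim k-i\sim k$ and $u^2/k=O(\ell/\sqrt n)\to0$.

For $\xi$ between $kp_j$ and $i$,

$$\frac{u^2}{\xi}=\frac{u^2}{\lambda}\Big[1+\frac{y^2}{\ell}+o(1/\ell)\Big]=\frac{u^2}{\lambda}+y^2+o(1).$$

So (3.1) gives $q(kp_j,i)\sim\psi_\lambda(u)\,e^{-y^2/2}$. Now use (4.3). □

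**(4.6) Lemma.** *Under (4.4),*

$$\liminf P\{N_h-kp_h<u\text{ for all }h\ne j\mid N_j=i\}\ge e^{-H(x)}.$$

*Proof.* For large $n$, apply (3.3) with $k'=k+\ell\sqrt k$ and $c_h=kp_h+u$. Here $k'/k=1+o(1/\ell)$, and the error term in (3.3) is $O(\ell^{-2})$. Put $\epsilon_h=P\{Y_h\ge c_h\}$. Since $\log(1-\epsilon)\sim-\epsilon$ as $\epsilon\to0$, it is enough to prove

$$\sup_h\epsilon_h\to0\qquad\text{and}\qquad\limsup\sum_h\epsilon_h\le H(x). \tag{4.7}$$

Let $z=u-1-\ell\sqrt k\,p^*$. This is still at level $x$, because $a\to\infty$ and $\ell\sqrt k\,p^*=O(\ell\sqrt\lambda\,n^{-1/4})=o(a)$. Put $s_h=k'p_h+z$. Then $c_h\ge s_h+1$. So (3.2), (4.1) and (4.2) give

$$\epsilon_h\le\frac{k'p_h}{z}\,\psi_{s_h}(z),\qquad s_h=\lambda\big[\exp(-y_h^2/\ell)+o(1/\ell)\big]. \tag{4.8}$$

Here and in the rest of this proof, the error terms are uniform in $h$.

First take the cells with $y_h^2>\ell$. For large $n$, all of them have $s_h\le\lambda/2\le z^2$. Since $\sum_h p_h=1$, their total contribution to $\sum_h\epsilon_h$ is at most

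$$\frac{k'}{z}\,\psi_{\lambda/2}(z)=O\big(\sqrt n\,e^{-z^2/\lambda}\big)=O(\ell^2/\sqrt n)\to0.$$

Next take the cells with $y_h^2\le\ell$. For these,

$$\lambda/s_h=\exp(y_h^2/\ell)+o(1/\ell)\ge1+y_h^2/\ell+o(1/\ell).$$

With $\beta=z/\sqrt{\lambda\ell}\to1$, it follows that $z^2/s_h\ge z^2/\lambda+\beta^2y_h^2+o(1)$. Also, $k'p_h/\sqrt{s_h}\le\sqrt{s_h}\le[1+o(1)]\sqrt\lambda$. Substitute these bounds in (4.8), and use (4.2) and (4.3):

$$\epsilon_h\le[1+o(1)]\,\frac\lambda z\,\psi_\lambda(z)\,e^{-\beta^2y_h^2/2}=[H(x)+o(1)]\,\frac{\varphi(\beta y_h)}{b}.$$

This tends to zero uniformly. The $y_h$ are spaced $1/b$ apart and $\varphi$ is monotone on each half-line, so comparison with the integral gives

$$\sum_h\frac{\varphi(\beta y_h)}b\le\frac1\beta+\frac{2\varphi(0)}b\to1.$$

This proves (4.7). □

The last step uses the argument of Scheffé (1947).

*Proof of theorem (1.5).* For integers $i$ and $j$, let

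$$A_{ij}=\{N_j=i,\ \text{ and }\ N_h-kp_h<i-kp_j\text{ for all }h\ne j\}.$$

These events are disjoint. Their union is the event $U$ that exactly one index attains the maximum. Put $x_{ij}=[i-kp_j-z_n(0)]/a$. The rectangles

$$R_{ij}=[x_{ij},\,x_{ij}+1/a)\times[y_j,\,y_j+1/b)$$

partition the plane. Define $f_n=ab\,P(A_{ij})$ on $R_{ij}$, so that $\int f_n=P(U)\le1$.

Fix a point $(x,y)$. The indices of the rectangle containing it satisfy (4.4), because $a$ and $b$ tend to infinity. Multiplying (4.5) and (4.6),

$$\liminf f_n(x,y)\ge f(x,y),\qquad\text{where}\quad f(x,y)=\tfrac12H(x)e^{-H(x)}\varphi(y).$$

Now $f$ is a probability density, with distribution function $e^{-H(x)}\Phi(y)$. The functions $(f-f_n)^+$ tend to zero pointwise and are dominated by $f$. Therefore

$$\int|f_n-f|=2\int(f-f_n)^++\int f_n-1\le2\int(f-f_n)^+\to0. \tag{4.9}$$

In particular $P(U)\to1$, which is the first assertion.

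The chance that $U$ occurs with $L_{nk}-n\mu<yb$ and $M_{nk}<z_n(x)$ is $\int_{Q_n}f_n$, where $Q_n$ is the union of the $R_{ij}$ with

$$x_{ij}<[z_n(x)-z_n(0)]/a\qquad\text{and}\qquad y_j<y.$$

The bound on $x_{ij}$ tends to $x$, and the sides of the rectangles tend to zero. So the indicator of $Q_n$ converges almost everywhere to that of $(-\infty,x)\times(-\infty,y)$. By (4.9) and dominated convergence, $\int_{Q_n}f_n\to e^{-H(x)}\Phi(y)$. □

## 5. Weaker Moment Assumptions.

Section 5 of Diaconis and Freedman (1980) considers the condition

$$E\{X_1^2[\log(1+|X_1|)]^\gamma\}<\infty$$

in place of (1.2). They sketch a proof of the theorem for $\gamma>2$, show that it can fail for $0<\gamma<1$, and leave $1\le\gamma\le2$ open. For every $\gamma\ge1$, their condition implies

$$E\{X_1^2;\ |X_1|>t\}=o(1/\log t)\quad\text{as }t\to\infty. \tag{5.1}$$

So the next result covers the whole open range.

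**(5.2) Theorem.** *Under (1.1), (1.3) and (5.1), the conclusions of (1.5) hold.*

*Proof.* Condition (5.1) makes $\sigma^2$ finite. By section 4, it is enough to verify (4.1). This is done by the classical Fourier proof of the local limit theorem, as in section XV.5 of Feller (1971), keeping track of the error. In this proof, $i=\sqrt{-1}$.

The variable $W=X_1-\mu$ also satisfies (5.1). Let $\chi$ be its characteristic function. For $|t|\le n^{-1/4}$,

$$\big|\chi(t)-1+\tfrac12\sigma^2t^2\big|\le t^2E\{W^2\min(1,|tW|)\}\le t^2\big[\sigma^2n^{-1/8}+E\{W^2;\ |W|>n^{1/8}\}\big].$$

Also $e^{-\sigma^2t^2/2}=1-\frac12\sigma^2t^2+O(t^4)$. Hence there are numbers $\eta_n=o(1/\ell)$ with

$$\big|\chi(t)-e^{-\sigma^2t^2/2}\big|\le\eta_nt^2\qquad\text{for }|t|\le n^{-1/4}.$$

There is a constant $c$ in $(0,\sigma^2/2)$ such that $|\chi(t)|\le e^{-ct^2}$ for $|t|\le\pi$. Near zero, this follows from the second-order expansion of $\chi$. Elsewhere it follows from continuity, since (1.1) gives $|\chi(t)|<1$ for $0<|t|\le\pi$.

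Now use Fourier inversion and the inequality $|v^n-w^n|\le n|v-w|\max(|v|,|w|)^{n-1}$. For every $j$,

$$\begin{aligned}
2\pi\big|p_j-\psi_{n\sigma^2}(j-n\mu)\big|
&=\Big|\int_{-\pi}^{\pi}e^{-it(j-n\mu)}\chi(t)^n\,dt-\int_{-\infty}^{\infty}e^{-it(j-n\mu)}e^{-n\sigma^2t^2/2}\,dt\Big|\\
&\le n\eta_n\int_{-\infty}^\infty t^2e^{-c(n-1)t^2}\,dt+2\int_{|t|>n^{-1/4}}e^{-cnt^2}\,dt\\
&=O(\eta_n/\sqrt n)+O(e^{-c\sqrt n}).
\end{aligned}$$

The last expression is $o(1/(\ell\sqrt n))$ and does not depend on $j$. This is (4.1). □
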